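# Extension Complexity of Star Coloring Polytopes of Trees and Block Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polytope $\mathrm P^\star_k(G)$ is the convex hull of the star colorings of induced subgraphs of $G$ with at most $k$ colors. Hojny and Pfetsch described it completely for block graphs without induced 4-paths, and they simplified the case $k=2$ by projecting onto node variables. We determine the limits of both approaches on trees and block graphs as $k$ grows. Up to a factor polynomial in the number of nodes, the worst-case extension complexity of $\mathrm P^\star_k(G)$ is $2^{(1+o(1))k}$ for trees and $2^{\Theta(k^2)}$ for block graphs. For the projected polytope of block graphs it is $2^{\Theta(k)}$. Finally, we show that the weighted maximum $k$-star colorable subgraph problem is strongly NP-hard on block graphs if $k$ is part of the input.

## 1. Introduction

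A *star coloring* of a graph $G=(V,E)$ is a proper node coloring in which every path on four nodes carries at least three colors. The notion goes back to Grünbaum [12], and Coleman and Moré [7] connected it to the estimation of sparse Hessians.

Hojny and Pfetsch [13] began the study of the polytope $\mathrm P^\star_k(G)$ of star colorings of induced subgraphs. For $k\ge3$, they prove that clique, packing, and nonnegativity inequalities describe it if and only if $G$ is a block graph without an induced 4-path [13, Theorem 12]. For $k=2$, they pass to variables that only record which nodes are colored, and they describe this projection for paths [13, Theorem 20]. We write $\mathrm R_k(G)$ for the same projection with $k$ colors. They close by asking for techniques that reduce the facial complexity and give further complete descriptions for $k>2$.

The goal of this paper is to determine what such techniques can achieve on trees and block graphs. These are the natural next classes, because their polytopes of ordinary colorings have simple descriptions for any number of colors, see Delle Donne and Marenco [8]. We allow arbitrary additional variables and count inequalities, that is, we study extension complexity. We obtain the following bounds.

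| Polytope | Graphs | Upper bound for all graphs with $n$ nodes | Lower bound for some graph with $k^{O(1)}$ nodes, $k$ large |
|---|---|---|---|
| $\mathrm P^\star_k$ | trees | $O(k^22^kn)$ | $2^{k-o(k)}$ |
| $\mathrm P^\star_k$ | block graphs | $2^{k^2/2+O(k)}n$ | $2^{\Omega(k^2)}$ |
| $\mathrm R_k$ | block graphs | $O(k4^kn)$ | $2^{\Omega(k)}$ |

The first lower bound holds for trees of diameter 4 and shows that the base 2 is optimal. The second holds for a clique with pendant leaves, which has no induced 5-path. Thus, admitting induced paths that are one node longer than in [13, Theorem 12] already rules out formulations of size polynomial in $n$ and $k$. The third shows that projection lowers the exponent from order $k^2$ to order $k$, and no further.

Trees are 3-star colorable, so their projected polytope is a cube for $k\ge3$. On block graphs, however, the difficulty reaches the optimization problem of [13] itself, in which weights do not depend on colors. We prove that it is strongly NP-hard when $k$ is part of the input. All our negative results need $k$ to grow; for fixed $k$, the upper bounds are linear in $n$.

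For trees and fixed $k$, formulations of linear size also follow from the general theorem of Kolman, Koutecký, and Tiwary [14]. Omoomi, Roshanbin, and Vahid Dastjerdi [17] compute optimal star colorings of line graphs of trees, which are block graphs, in polynomial time by means of outdegree sequences. Benítez-Bobadilla et al. [3] characterize star colorability with few colors on several classes of chordal graphs. We are not aware of earlier superpolynomial lower bounds for these polytopes on trees or block graphs. Two of our bounds use deep results as black boxes, namely those of Kothari, Meka, and Raghavendra [15] and of Rothvoss [19].

Section 2 fixes notation and expresses star colorability through orientations. Section 3 proves the upper bounds. Sections 4 and 5 contain the lower bounds for $\mathrm P^\star_k(G)$, and Section 6 treats the projected model. We conclude in Section 7.

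## 2. Notation, basic definitions and orientations

Input graphs are simple and connected and have $n\ge2$ nodes. We write $[k]=\{1,\dots,k\}$, and logarithms have base 2. A *$k$-path* has $k$ nodes, and $\Gamma(v)$ is the neighborhood of $v$. In a *block graph*, every block (maximal 2-connected subgraph or bridge) is a clique.

A *$k$-star subcoloring* is a map $\phi:V\to\{0\}\cup[k]$ whose nonzero values form a star coloring of the subgraph induced by the nodes that carry them. Its incidence vector has $x_{vr}=1$ if and only if $\phi(v)=r\in[k]$. The polytope $\mathrm P^\star_k(G)$ is the convex hull of these vectors, and $\mathrm R_k(G)$ is its image under $y_v=\sum_r x_{vr}$. The *maximum $k$-star colorable subgraph problem* asks to maximize a positive weight function over $\mathrm R_k(G)$.

We put $\bar x_v=1-\sum_r x_{vr}$. If every node is given a *list*, that is, a subset of $\{0\}\cup[k]$, then the subcolorings that respect the lists are the vertices of a face of $\mathrm P^\star_k(G)$.

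The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system that has $P$ as an affine image. The *nonnegative rank* $\operatorname{rk}_+(M)$ is the least number of nonnegative rank-one matrices with sum $M$. We use three standard facts.

- Faces and affine images of $P$ have extension complexity at most $\operatorname{xc}(P)$.
- The convex hull of polytopes $P_1,\dots,P_t$ has extension complexity at most $\sum_i(\operatorname{xc}(P_i)+1)$, see Balas [2].
- If $M$ lists the slacks of some valid inequalities at some points of $P$, then $\operatorname{rk}_+(M)\le\operatorname{xc}(P)+1$, see Yannakakis [21].

An orientation is *compatible* with a proper coloring $\phi$ if, for every arc $(u,v)$, node $u$ is the only neighbor of $v$ with color $\phi(u)$. The following characterization is due to Albertson et al. [1].

**Lemma 1.** *A proper coloring is a star coloring if and only if it has a compatible orientation.*

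*Proof.* An edge $\{u,v\}$ admits neither direction exactly if $v$ has a second neighbor of color $\phi(u)$ and $u$ has a second neighbor of color $\phi(v)$. This says that it is the middle edge of a bicolored 4-path. □

On block graphs, the colors can be eliminated. Let $d^-(v)$ denote the indegree of $v$, and let $d^-_B(v)$ count the arcs that enter $v$ from the block $B$.

**Lemma 2.** *Let $G$ be a block graph and $S\subseteq V$. Then $G[S]$ is $k$-star colorable if and only if it has an orientation with*
$$|B\cap S|+d^-(v)-d^-_B(v)\le k\qquad\text{for all blocks }B\text{ of }G\text{ and all }v\in B\cap S.\tag{1}$$

*Proof.* In a compatible orientation, the nodes of $B\cap S$ and the in-neighbors of $v$ outside $B$ have pairwise distinct colors. This gives (1).

Conversely, assume (1). For $v\in S$, define a coloring $\phi_v$ of $(\{v\}\cup\Gamma(v))\cap S$ as follows. Give $v$ and each of its in-neighbors a color of its own. In every block $B\ni v$, give the out-neighbors of $v$ distinct colors among the remaining ones. This is possible, since (1) says that their number $|B\cap S|-1-d^-_B(v)$ is at most $k-1-d^-(v)$.

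Now process each component of $G[S]$ in breadth-first order, starting with $\phi_v$ for the root $v$. When another node $v$ is processed, the colored part of $\{v\}\cup\Gamma(v)$ is $B\cap S$, where $B$ contains $v$ and its parent. Both the current coloring and $\phi_v$ are injective on this set. Hence we can permute the colors of $\phi_v$ so that the two agree, and use $\phi_v$ to color the other neighbors of $v$. The result is proper and the orientation is compatible with it, so Lemma 1 applies. □

## 3. Extended formulations for block graphs

In this section, we prove the upper bounds.

**Theorem 3.** *Let $G$ be a block graph with $n$ nodes. Then*

1. $\operatorname{xc}(\mathrm P^\star_k(G))\le 2^{k^2/2+O(k)}n$,
2. $\operatorname{xc}(\mathrm P^\star_k(G))=O(k^22^kn)$ *if $G$ is a tree,*
3. $\operatorname{xc}(\mathrm R_k(G))=O(k4^kn)$.

We use a standard gluing argument, cf. [14]. Suppose that each edge of a tree $\mathcal T$ has a finite set of *states*, encoded by unit vectors. Suppose also that each node $t$ has a set of *admissible* assignments of states to its incident edges, with convex hull $Q_t$. Let $Q$ be the convex hull of the assignments to all edges that are admissible at every node.

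**Lemma 4.** *A point $z$ lies in $Q$ if and only if its restriction to the edges at $t$ lies in $Q_t$ for every $t$. In particular, $\operatorname{xc}(Q)\le\sum_t\operatorname{xc}(Q_t)$.*

*Proof.* Necessity is clear. For sufficiency, write each restriction as the mean of a distribution on admissible assignments. Sample at a root of $\mathcal T$, and then at every other node conditionally on the state of the edge to its parent. By induction, the state of each edge has the distribution prescribed by $z$. Hence $z\in Q$. □

*Proof of Theorem 3.* Let $\mathcal T$ be the tree that joins each node $v$ to each block $B\ni v$. It has fewer than $2n$ edges. Below, $\deg v$ is the degree in $\mathcal T$. We write each $Q_t$ as the convex hull of a union of images of transportation polytopes or of path polytopes of acyclic digraphs, and then apply Balas' bound and Lemma 4.

(1) The state of $(v,B)$ is $0$ if $v$ is uncolored. Otherwise it is $(r,I,O)$, where $r$ is the color of $v$, and the disjoint sets $I,O\subseteq[k]\setminus\{r\}$ are the colors of its in- and out-neighbors in $B$.

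An assignment is admissible at $B$ if it arises from coloring some nodes of $B$ with distinct colors and orienting the edges between them. It is admissible at $v$ if all states are $0$, or if all have the same $r$ and each set $I$ is disjoint from the sets $I$ and $O$ of the other edges at $v$. By Lemma 1, $\mathrm P^\star_k(G)$ is a linear image of $Q$.

At $B$, fix the set of colors used and a tournament on this set. There are at most $2^{k+\binom k2}$ choices. Each color now determines a state, and it remains to assign the colors to distinct nodes. This is a transportation polytope with $O(k|B|)$ inequalities.

At $v$, fix $r$ and a set $U\subseteq[k]\setminus\{r\}$. Require that the sets $I$ are disjoint subsets of $U$ and that the sets $O$ avoid $U$. Such assignments are admissible, and every nonzero admissible assignment arises in this way. Scanning the edges at $v$ while remembering the union of the sets $I$ represents them as paths in an acyclic digraph with at most $6^k\deg v$ arcs. Summing over $\mathcal T$ gives the bound.

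(2) In a tree, we only need states with $|I|+|O|\le1$. Each block then has $O(k^2)$ admissible assignments. At $v$, with $r$ and $U$ fixed, each edge chooses one of $k$ states. The only restriction is that each state with $I\ne\emptyset$ is chosen at most once. This is a transportation polytope with $O(k\deg v)$ inequalities, and there are at most $k2^k$ pairs $(r,U)$.

(3) The state of $(v,B)$ is $0$ if $v\notin S$. Otherwise it is $(\beta,d)$ with $0\le d<\beta\le k$, standing for $(|B\cap S|,d^-_B(v))$. An assignment is admissible at $B$ if it arises from a tournament on at most $k$ nodes of $B$. It is admissible at $v$ if all states are $0$, or if none is and each satisfies $\beta+D-d\le k$, where $D$ is the sum of the values $d$ at $v$. By Lemma 2, $\mathrm R_k(G)$ is a linear image of $Q$.

At $B$, fix the multiset of indegrees of the tournament. There are at most $1+\sum_{\beta=1}^k\binom{2\beta-1}{\beta}\le4^k$ choices, and each leaves a transportation polytope with $O(k|B|)$ inequalities. At $v$, fix $D\le k-1$ and scan the edges while remembering the partial sum. This needs $O(k^3\deg v)$ arcs for each $D$. Summing over $\mathcal T$ completes the proof. □

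## 4. A lower bound for trees

The formulation for trees enumerates, at each node, all sets of colors of its in-neighbors. We show that this cannot be substantially improved.

**Theorem 5.** *For every sufficiently large $k$, there is a tree $T$ of diameter 4 with at most $k^4$ nodes such that*
$$\operatorname{xc}(\mathrm P^\star_k(T))\ge 2^{\,k-O(k\log\log k/\log k)}.$$

We need an asymmetric version of the unique disjointness matrix of Fiorini et al. [9]. For $a\in[s]^N$ and $Y=(Y_1,\dots,Y_N)$ with $Y_i\subseteq[s]$, let $d(a,Y)=|\{i:a_i\notin Y_i\}|$ and
$$M(a,Y)=(1-d(a,Y))^2 .$$
The next proof follows the entropy method of Braverman and Moitra [6] and of Braun and Pokutta [5], with inputs as in lopsided disjointness, see Pătraşcu [18].

**Lemma 6.** *For $s\ge2$, we have $\operatorname{rk}_+(M)\ge\big(s/(2+2\log s)\big)^N$.*

*Proof.* Let $\Omega$ be the set of pairs with $d(a,Y)=0$, so that $|\Omega|=(s2^{s-1})^N$. The supports of the terms in a nonnegative factorization are rectangles that cover $\Omega$ and contain no pair with $d=1$. Let such a rectangle meet $\Omega$ in a nonempty set $W$ of size $2^{-\kappa N}|\Omega|$. It suffices to prove $2^\kappa\ge s/(2+2\log s)$.

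Choose $(a,Y)$ uniformly from $W$. Its entropy is $H(a,Y)=N(\log s+s-1-\kappa)$. Put
$$Z_i=(a_1,\dots,a_{i-1},Y_{i+1},\dots,Y_N),$$
and let $F_i$ be the set of values that $a_i$ can take given the value of $Z_i$.

We claim that $F_i\subseteq Y_i$. Let $(a,Y),(a',Y')\in W$ have the same $Z_i$. Then $a'_j=a_j\in Y_j$ for $j<i$, and $a'_j\in Y'_j=Y_j$ for $j>i$. The pair $(a',Y)$ lies in the rectangle, so $d(a',Y)\ne1$. Hence $a'_i\in Y_i$, as claimed.

By $H(a)\le N\log s$, the chain rule, and the claim,
$$N(s-1-\kappa)\le H(Y\mid a)\le\sum_iH(Y_i\mid Z_i)\le\sum_i\big(s-\mathbb E|F_i|\big).$$
Thus $\sum_i\mathbb E|F_i|\le N(1+\kappa)$. By $H(Y)\le Ns$, the chain rule, and concavity of the logarithm,
$$N(\log s-1-\kappa)\le H(a\mid Y)\le\sum_iH(a_i\mid Z_i)\le\sum_i\mathbb E\log|F_i|\le N\log(1+\kappa).$$
Therefore $2^\kappa(1+\kappa)\ge s/2$. This gives the assertion if $\kappa\le\log s$, and otherwise $2^\kappa>s$. □

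*Proof of Theorem 5.* Let $t=\lfloor\log k\rfloor$, $q=\lfloor t/2\rfloor$, $s=\binom tq$, and $N=\lfloor(k-1)/t\rfloor$. Choose disjoint $t$-subsets $C_1,\dots,C_N$ of $[k-1]$. Denote the $q$-subsets of $C_i$ by $C_{i\sigma}$, $\sigma\in[s]$. The tree has a center $z$ with list $\{k\}$, to which we attach

- for each $i$, $q$ paths $z,g,g'$, where $g$ has list $C_i$ and $g'$ has list $\{k\}$;
- for each $i$ and $\sigma$, a leaf $(i\sigma)$ with list $\{0\}\cup C_{i\sigma}$;
- for each $i<j$ and $\sigma,\tau$, a leaf $(i\sigma,j\tau)$ with list $\{0\}\cup C_{i\sigma}\cup C_{j\tau}$.

Since $s\le k$, there are at most $k^4$ nodes. Let $F$ be the face defined by the lists.

Every 4-path has the form $g',g,z,w$. Hence a map that respects the lists is a star subcoloring if and only if no node $g$ shares its color with another neighbor of $z$. At a vertex of $F$, the $q$ nodes $g$ with list $C_i$ therefore use a set $C_{ia_i}$, which defines $a\in[s]^N$. The leaves $(ia_i)$ and $(ia_i,ja_j)$ must then be uncolored. Conversely, for every $a$ there is a vertex $x^a$ of $F$ at which exactly these leaves are uncolored, since every other leaf has a color in its list that no node $g$ uses.

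For each $Y$, consider the inequality
$$\sum_i\sum_{\sigma\in Y_i}\bar x_{(i\sigma)}+2\sum_{i<j}\ \sum_{\sigma\notin Y_i,\ \tau\notin Y_j}\bar x_{(i\sigma,j\tau)}\ge N-1.\tag{2}$$
With $d=d(a,Y)$, its slack at $x^a$ is
$$(N-d)+d(d-1)-(N-1)=(1-d)^2=M(a,Y).$$
Every vertex of $F$ has at least the uncolored leaves of some $x^a$, and the coefficients in (2) are nonnegative. Thus (2) is valid for $F$.

Since $2^t/(t+1)\le s\le2^t$, Lemma 6 gives
$$\operatorname{xc}(\mathrm P^\star_k(T))+1\ge\Big(\frac{2^t}{2(t+1)^2}\Big)^N .$$
The theorem follows from $k-t\le Nt\le k$. □

## 5. A lower bound for cliques with pendant leaves

In a clique, each pair of colors has its own orientation. We now show that a constant fraction of these $\binom k2$ decisions has to be enumerated, in the following sense.

**Theorem 7.** *For every sufficiently large $k$, there is a graph $G$ with $k^{O(1)}$ nodes, consisting of a clique with pendant leaves, such that $\operatorname{xc}(\mathrm P^\star_k(G))\ge2^{\Omega(k^2)}$.*

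For $f:\{-1,1\}^\nu\to\mathbb R_{\ge0}$, let $\deg f$ be its degree as a multilinear polynomial. Let $\deg_+f$ be the least $d$ such that $f$ is a sum of nonnegative functions that each depend on at most $d$ variables. For $\xi,\eta\in\{0,1\}^b$, put $g(\xi,\eta)=(-1)^{\xi_1+\eta_1+\langle\xi,\eta\rangle}$.

**Theorem 8** (Kothari, Meka, and Raghavendra [15, Theorem 1.7]). *There are constants $c,C>0$ with the following property. If $f:\{-1,1\}^\nu\to\mathbb R_{\ge0}$ has mean 1 and $b\ge C\log\nu$, then the matrix with entries $f(g(\alpha_1,\beta_1),\dots,g(\alpha_\nu,\beta_\nu))$, indexed by $\alpha,\beta\in(\{0,1\}^b)^\nu$, has nonnegative rank at least $2^{cb(\deg_+(f+1/\nu)-8\deg f)}$.*

We apply this to Tseitin's parity constraints, which Göös, Jain, and Watson [10] used to bound extension complexity. There is a constant $\varepsilon>0$ such that, for every large even $\mu$, some cubic graph $G_0$ with $\mu$ nodes satisfies $|\delta(U)|\ge\varepsilon|U|$ whenever $|U|\le\mu/2$, see Bollobás [4]. Here $\delta(U)$ is the cut of $U$.

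Let $\nu=3\mu/2$ be the number of edges of $G_0$. Choose signs $\sigma_w$ for its nodes with product $-1$. For $z\in\{-1,1\}^\nu$ and an edge set $X$, write $\chi_X(z)=\prod_{e\in X}z_e$. Let $\operatorname{viol}(z)$ be the number of nodes $w$ with $\chi_{\delta(w)}(z)\ne\sigma_w$. Since $\prod_w\chi_{\delta(w)}=1$, we always have $\operatorname{viol}(z)\ge1$.

**Lemma 9.** *Let $b=\lceil C\log\nu\rceil$. The matrix*
$$M'(\alpha,\beta)=\operatorname{viol}\big(g(\alpha_1,\beta_1),\dots,g(\alpha_\nu,\beta_\nu)\big)-1$$
*has nonnegative rank $2^{\Omega(\nu b)}$.*

*Proof.* The function $f=(\operatorname{viol}-1)/(\mu/2-1)$ is nonnegative and has mean 1 and degree 3. By Theorem 8, it suffices to show $\deg_+(f+1/\nu)\ge\varepsilon\mu/6$. We use the argument of Grigoriev [11].

Put $\sigma(U)=\prod_{w\in U}\sigma_w$. Define a linear functional $\mathcal L$ by $\mathcal L(\chi_{\delta(U)})=\sigma(U)$ for $|U|\le\mu/3$, and by $\mathcal L(\chi_X)=0$ for all other $X$. It is well defined because $G_0$ is connected.

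Let $X_0$ be a set of fewer than $\varepsilon\mu/6$ edges. The sets $U$ with $|U|\le\mu/3$ and $\delta(U)\subseteq X_0$ have size less than $\mu/6$, so they are closed under symmetric difference. Hence the equations $\chi_{\delta(U)}(z)=\sigma(U)$ for these sets are consistent. On functions of the variables in $X_0$, the functional $\mathcal L$ is the average over their solutions. Thus $\mathcal L$ is nonnegative on every nonnegative function of fewer than $\varepsilon\mu/6$ variables.

On the other hand, $\mathcal L(\operatorname{viol})=0$, and so $\mathcal L(f+1/\nu)=1/\nu-1/(\mu/2-1)<0$. □

*Proof of Theorem 7.* A row index $\alpha$ of $M'$ consists of $\Lambda=\nu b$ bits, $b$ for each edge of $G_0$. From now on, $\alpha(j)$ denotes bit $j$. Let $J(w)$ be the set of the $3b$ bit positions on the edges at $w$, and let $\alpha|_w$ be the restriction of $\alpha$ to $J(w)$. Then
$$M'(\alpha,\beta)=\sum_w\psi_{w,\beta}(\alpha|_w)-1$$
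for suitable functions $\psi_{w,\beta}$ with values in $\{0,1\}$. Put $h=\lceil\sqrt\Lambda\rceil$, and take the largest even $\mu$ with $15h\le k$. Then $\Lambda=\Theta(k^2)$.

*The clique.* The clique $K$ consists of $h$ *hosts* and two pools $K^0,K^1$ of $7h$ nodes each. Assign each node $w$ of $G_0$ to a host $p(w)$, with at most $\lceil\mu/h\rceil$ nodes per host. A bit $j\in J(w)$ *touches* $p(w)$. Each bit touches at most two hosts. For large $k$, each host is touched by at most $3b\lceil\mu/h\rceil\le2h+3b\le3h$ bits.

Choose a pair $(c^0_j,c^1_j)\in K^0\times K^1$ for each bit $j$ such that

1. different bits receive different pairs, and
2. different bits that touch a common host receive disjoint pairs.

A greedy choice succeeds. The second condition excludes at most $6h$ nodes of each pool. This leaves at least $h^2\ge\Lambda$ pairs, of which fewer than $\Lambda$ have been used.

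*The leaves.* Identify the nodes of $K$ with distinct colors, and give $v\in K$ the list $\{v\}$. Attach the following leaves.

- For each bit $j$, each $i\in\{0,1\}$, and each host $p$ touched by $j$, attach a *$j$-leaf* to $c^i_j$ with list $\{c^{1-i}_j,p\}$.
- For each node $w$ of $G_0$ and each $\pi\in\{0,1\}^{J(w)}$, attach a *test leaf* $(w,\pi)$ to $p(w)$ with list $\{0\}\cup\{c_j^{\pi(j)}:j\in J(w)\}$.

The graph $G$ has at most $15h+4\Lambda+\mu2^{3b}=k^{O(1)}$ nodes. Let $F$ be the face defined by the lists. For $v,v'\in K$, say that $v$ *repeats* $v'$ if some leaf at $v$ has color $v'$. A map that respects the lists is a star subcoloring if and only if no two nodes of $K$ repeat each other.

*The vertices of $F$.* Consider a vertex of $F$. For each $j$, choose $\alpha(j)$ such that $c_j^{\alpha(j)}$ does not repeat $c_j^{1-\alpha(j)}$. The $j$-leaves at $c_j^{\alpha(j)}$ then have host colors. Hence no host touched by $j$ repeats $c_j^{\alpha(j)}$. It follows that all test leaves $(w,\alpha|_w)$ are uncolored.

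Conversely, let $\alpha$ be given. Color the $j$-leaves at $c_j^{\alpha(j)}$ with their host colors, and color the $j$-leaves at $c_j^{1-\alpha(j)}$ with $c_j^{\alpha(j)}$. For $\pi\ne\alpha|_w$, pick $j\in J(w)$ with $\pi(j)\ne\alpha(j)$ and color $(w,\pi)$ with $c_j^{1-\alpha(j)}$.

By condition 1, no two pool nodes repeat each other. If a host $p$ and a pool node $v$ repeated each other, then $v=c_j^{1-\alpha(j)}=c_{j'}^{\alpha(j')}$ for two bits $j,j'$ touching $p$. Condition 2 gives $j=j'$, which is impossible. Hosts do not repeat hosts. We thus obtain a vertex $x^\alpha$ of $F$ whose uncolored nodes are exactly the leaves $(w,\alpha|_w)$.

Consequently, for each $\beta$, the inequality
$$\sum_w\sum_\pi\psi_{w,\beta}(\pi)\,\bar x_{(w,\pi)}\ge1$$
has slack $M'(\alpha,\beta)\ge0$ at $x^\alpha$. It is valid for $F$, since its coefficients are nonnegative and every vertex of $F$ has at least the uncolored leaves of some $x^\alpha$. Lemma 9 completes the proof. □

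## 6. Projected model for many colors

The preceding constructions rely on lists, which the projected polytope cannot express. We replace them by the indegree sequences of tournaments.

**Theorem 10.** *For every sufficiently large $k$, there is a block graph $G$ with $O(k^3)$ nodes such that $\operatorname{xc}(\mathrm R_k(G))\ge2^{\Omega(k)}$.*

### 6.1. A face defined by tournaments

Let $m$ be a positive multiple of 3, let $q=2m$, and let $k\ge3m+1$. The *core* of the graph $G_{m,k}$ consists of a clique $K=\{u_1,\dots,u_m\}$ and, for each $i\in[m]$, a clique
$$C_i=\{u_i\}\cup\{w_{i1},\dots,w_{iq}\}\cup\{s_{i0},\dots,s_{i,m-1}\}.$$
The nodes $s_{i\ell}$ are called *selectors*. Define capacities
$$\gamma(u_i)=q,\qquad\gamma(w_{ij})=j,\qquad\gamma(s_{i\ell})=\ell+1 .$$
For each core node $v$, add a clique $D_v$ consisting of $v$ and $k-\gamma(v)-1$ new nodes. The result is a block graph with at most $4m^2k$ nodes.

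**Lemma 11.** *Let $S$ contain all nodes of $G=G_{m,k}$ that are not selectors.*

1. *If $G[S]$ is $k$-star colorable, then $S$ contains at most one selector from each $C_i$. Moreover, $K$ has an orientation in which $u_i$ has indegree at most $\ell$ whenever $s_{i\ell}\in S$.*
2. *If $K$ has an orientation with indegrees $\ell_1,\dots,\ell_m$ and the selectors in $S$ are $s_{1\ell_1},\dots,s_{m\ell_m}$, then $G[S]$ is $k$-star colorable.*

*Proof.* For the first part, take an orientation as in Lemma 2. Condition (1) for $B=D_v$ says that each core node $v\in S$ receives at most $\gamma(v)$ arcs from the core. The capacities of $w_{i1},\dots,w_{iq}$ sum to $\binom{q+1}2$.

Two selectors of $C_i$, together with $u_i$ and the nodes $w_{ij}$, would span $\binom{q+3}2=\binom{q+1}2+2q+3$ arcs. Their total capacity is at most $\binom{q+1}2+q+2m=\binom{q+1}2+2q$, which is too small.

If $s_{i\ell}\in S$, then $C_i\cap S$ spans $\binom{q+1}2+q+1$ arcs. At least $q-\ell$ of them must enter $u_i$. Hence at most $\ell$ arcs enter $u_i$ from $K$.

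For the second part, orient each $D_v\cap S$ so that no arc enters $v$. With $\ell=\ell_i$, order $C_i\cap S$ as
$$u_i,\ w_{i1},\dots,w_{i\ell},\ s_{i\ell},\ w_{i,\ell+1},\dots,w_{iq}.$$
Direct all edges forward, and then reverse the arcs from $u_i$ to $w_{i,\ell+1},\dots,w_{iq}$. Together with the given orientation of $K$, every core node $v\in S$ now has indegree exactly $\gamma(v)$. So (1) holds for the blocks $D_v$. Its left-hand side is at most $m+q$ for $K$, and at most $(q+2)+(m-1)=3m+1$ for $C_i$. Lemma 2 applies. □

For $0\le j<m/3$, call $\{3j,3j+1,3j+2\}$ *layer* $j$. A vector $(\ell_1,\dots,\ell_m)$ with entries in $\{0,\dots,m-1\}$ is *layered* if every layer $j$ contains exactly three of its entries, and these are either $3j,3j+1,3j+2$ or three times $3j+1$. We call the layer *transitive* in the first case and *cyclic* in the second.

**Lemma 12.** *On the face of $\mathrm R_k(G_{m,k})$ where all non-selectors have value 1, the inequalities*
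$$\sum_{i=1}^m\sum_{\ell<t}(2t-1-2\ell)\,y_{s_{i\ell}}\le t^2,\qquad t=3,6,\dots,m,\tag{3}$$
*are valid. Let $\Phi$ be the subface on which all of them are tight. The vertices of $\Phi$ are exactly the points with selectors $s_{1\ell_1},\dots,s_{m\ell_m}$, where $(\ell_1,\dots,\ell_m)$ is layered.*

*Proof.* Consider a vertex of the first face. Let $X$ be the set of indices $i$ that have a selector $s_{i\ell_i}$ with $\ell_i<t$. Counting the arcs of $K$ inside $X$, as in Landau's condition [16], Lemma 11 gives $\sum_{i\in X}\ell_i\ge\binom{|X|}2$. The left-hand side of (3) is therefore at most
$$(2t-1)|X|-|X|(|X|-1)=|X|(2t-|X|)\le t^2 .$$
Equality holds if and only if $|X|=t$ and $\sum_{i\in X}\ell_i=\binom t2$.

If equality holds for all $t$, then every $i$ has a selector, and each layer $j$ contains three entries with sum $9j+3$. This means that the vector is layered.

Conversely, a layered vector satisfies these equalities, and it is the indegree vector of a tournament. Indeed, orient the three nodes of each layer transitively or cyclically, and direct all other edges towards the higher layer. By Lemma 11, the corresponding point lies in $\mathrm R_k(G_{m,k})$. □

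Restricting each $\ell_i$ to a set of *allowed* values amounts to setting some selector variables to 0, and so it defines a face of $\Phi$.

### 6.2. Extension complexity

Rothvoss [19] proved that, for even $p$, the perfect matching polytope of the complete graph on $p$ nodes has extension complexity $2^{\Omega(p)}$.

*Proof of Theorem 10.* Let $p$ be the largest even number with $9p+1\le k$, and let $m=3p$. There are $p$ layers. For each layer $j$, reserve an index $i(j)$, whose allowed values are $3j+2$ and all $3j'$ with $j'\ne j$. The other $2p$ indices are allowed all middle values $3j+1$.

Consider a layered vector with allowed values. Say that $j$ *points to* $j'$ if $\ell_{i(j)}=3j'$.

- If layer $j$ is cyclic, then no layer points to $j$. Also $\ell_{i(j)}\ne3j+2$, so $j$ points to another layer.
- If layer $j$ is transitive, then exactly one layer points to $j$. The value $3j+2$ must be taken by $i(j)$, so $j$ points to no layer.

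The pointers therefore form a perfect matching on the $p$ layers.

Every perfect matching arises in this way. Direct each of its edges from one end $j$ to the other end $j'$, and put $\ell_{i(j)}=3j'$ and $\ell_{i(j')}=3j'+2$. Then put one further entry into each head layer and three into each tail layer, all at middle values. This uses exactly the remaining $2p$ indices.

Hence the linear map
$$z_{\{j,j'\}}=y_{s_{i(j),3j'}}+y_{s_{i(j'),3j}}$$
sends a face of $\mathrm R_k(G_{m,k})$ onto the perfect matching polytope. The theorem follows from Rothvoss' bound. □

### 6.3. Computational complexity

The same face shows that the optimization problem is hard.

**Theorem 13.** *If $k$ is part of the input, the weighted maximum $k$-star colorable subgraph problem is strongly NP-hard on block graphs.*

*Proof.* Satisfiability is NP-complete when each variable occurs at most three times, see Tovey [20]. After eliminating variables that occur with only one sign, each literal occurs at most twice. Let there be $p$ variables $\xi_0,\dots,\xi_{p-1}$ and $c$ clauses. An assignment satisfies at most $2p$ clauses, so we may assume $c\le2p$.

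Put $m=3p$ and $k=3m+1$, and define the allowed values as follows.

- For each $j$, one *anchor* index is allowed only $3j+1$.
- Each clause has an index. It is allowed $3j+1$ if the clause contains $\neg\xi_j$. It is allowed $3j$ or $3j+2$ if the clause contains the first or the second positive occurrence of $\xi_j$, respectively.
- The remaining $2p-c$ indices are allowed all values.

Given a layered vector with allowed values, set $\xi_j$ true if and only if layer $j$ is transitive. A clause index with value $3j$ or $3j+2$ lies in a transitive layer. A clause index with value $3j+1$ shares this value with the anchor, so it lies in a cyclic layer. In both cases the clause is satisfied.

Conversely, given a satisfying assignment, let each clause take the value of one of its true literals. Besides its anchor, each layer then contains at most two entries. The unrestricted indices complete it to a transitive layer if $\xi_j$ is true and to a cyclic layer otherwise.

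Now delete from $G_{m,k}$ the clique $D_s$ of every selector $s$ that is not allowed. This has the same effect as setting $y_s=0$, since $D_s\setminus\{s\}$ is then a separate clique with fewer than $k$ nodes. Give each remaining selector the sum of its coefficients in (3) as its weight. This weight is positive because of the inequality for $t=m$. Give each of the $n_0$ other nodes a weight $W$ equal to one plus the total weight of the selectors.

A set of weight at least $Wn_0$ contains all non-selectors. By Lemma 12, a $k$-star colorable set of weight at least $Wn_0+\sum_{t\in\{3,6,\dots,m\}}t^2$ therefore exists if and only if the formula is satisfiable. All weights are polynomially bounded. □

## 7. Conclusions

Our bounds determine for how many colors compact formulations exist.

**Corollary 14.** *Let $k=k(n)$. The worst-case extension complexity over graphs with $n$ nodes is polynomial in $n$*

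1. *for $\mathrm P^\star_k$ on trees if and only if $k=O(\log n)$;*
2. *for $\mathrm P^\star_k$ on block graphs if and only if $k=O(\sqrt{\log n})$;*
3. *for $\mathrm R_k$ on block graphs, provided that $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, if and only if $k=O(\log n)$.*

*Proof.* Sufficiency follows from Theorem 3. For necessity, note that deleting nodes, and for $\mathrm P^\star_k$ also deleting colors, leads to a face. We may therefore pad our examples with leaves. For the first two statements, apply Theorems 5 and 7 with $\min\{k,\lfloor n^\delta\rfloor\}$ colors, where $\delta>0$ is a small constant. For the third, use $G_{m,k}$ as in the proof of Theorem 10, with $m$ a multiple of 6 of order $\min\{k,n^{\varepsilon/2}\}$. □

Thus neither additional variables nor projection extends the compact descriptions of [13] to all block graphs when $k$ is arbitrary. Complete descriptions with exponentially many inequalities remain possible. By Theorem 13, however, they cannot be separated in polynomial time on block graphs unless P = NP.

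For trees, we have found the exact base of the exponential growth. For block graphs, we have only found the order of the exponents, and their leading constants remain open.
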